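\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\LARGE Uniform Workload Bounds for Cone Schedules\\[2mm]
in Fluctuating Environments, without Symmetry}
\vskip 0.4cm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study a system of queues whose available service vectors form a finite, complete set that depends on a finite-state environment. A cone schedule uses a service vector of largest inner product with $\bB X$, where $X$ is the workload. Ross, Bambos and Michailidis proved that $X(t)=o(t)$ for every long-term load in the stability region, provided that $\bB$ is symmetric and positive definite with nonpositive off-diagonal elements.

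We remove the symmetry assumption and replace the conclusion by a bound that holds at every time on every trace. The distance of the workload from a linear path $t\eta$ is at most a constant times the sum of the initial workload and the discrepancy of the traffic and environment from any constant reference rates. The vector $\eta$ vanishes exactly when the reference load is in the stability region. When there is spare capacity, past fluctuations are discounted linearly, as in Reich's formula for one queue. The constant is not explicit, but it depends only on $\bB$ and the service sets. It is the same for subcritical, critical and overloaded systems, and for all environment proportions.

The bound yields heavy-traffic estimates under a moment condition, and stability under slowly drifting loads. For three or more queues we also show that, within this class of matrices, symmetry is equivalent to rate stability on all stabilizable traces, including those without long-term rates.
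\end{abstract}

\section{Introduction}

Work arrives to $Q$ queues, while an environment moves among finitely many states. In state $e$ the scheduler must choose a service vector from a set $\cS^e$. A positive component drains the corresponding queue, and a negative one feeds it with cross-traffic. Given a matrix $\bB$, a \emph{cone schedule} chooses a vector $S\in\cS^e$ that maximizes $\ip{S}{\bB X}$ at the current workload $X$.

Ross, Bambos and Michailidis \cite{RBM} proved that such a schedule is rate stable, meaning $X(t)/t\to0$, whenever the traffic and the environment have long-term averages that some schedule can support. They assume that $\bB$ is symmetric and positive definite, with nonpositive off-diagonal elements. Their theorem gives no estimate of the workload at a finite time. It also excludes one-sided couplings, in which queue $p$ yields to a backlog at queue $q$ but $q$ does not yield to $p$.

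The question addressed here is how large the workload can be, given only how far the traces have strayed from constant rates. We answer it with one inequality that covers all loads and does not need $\bB$ to be symmetric.

\subsection{Related Work}

For diagonal $\bB$, cone schedules are the MaxWeight policies of \cite{TE}, studied in random environments in \cite{Stolyar}. Trace-based stability proofs were developed in \cite{AB}. They were extended to symmetric matrices in \cite{RB}, and to fluctuating environments and cross-traffic in \cite{RBM}. More general weights have been considered in stochastic models: gradient weights in \cite{Meyn}, and weights that need not be gradients in \cite{ZW}, which proposes qualitative stability criteria. In overload, the limit of $X(t)/t$ was identified for diagonal $\bB$ and a fixed environment in \cite{CAB}; see \cite{SW} for fluid models.

The closest quantitative result is due to Sharifnassab, Tsitsiklis and Golestani \cite{STG1,STG2}. For weighted MaxWeight in a fixed environment, they bound the distance between the workload and a fluid solution by a constant times the cumulative fluctuation of the arrivals, at any load. They treat fluid solutions from every initial state, whereas we compare with the one that starts at the origin. Their theorem rests on the fluid model being a subgradient flow, and hence nonexpansive. A linear change of variables gives this structure for symmetric $\bB$, so in that case, with a fixed environment and without the discount for spare capacity, our bound essentially follows from their work. For nonsymmetric $\bB$ that reduction is unavailable. Linear bounds without nonexpansiveness have a precedent in the oscillation inequality for obliquely reflected paths in an orthant \cite{BK}.

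For MaxWeight under nonstationary input, see \cite{LJA,Neely} for adversarial traces and \cite{LTX} for sharp probabilistic bounds on queue peaks. Theorem \ref{thsym} shows that guarantees based only on the load being feasible at each instant do not extend to nonsymmetric matrices when $Q\ge3$.

Three borrowed ideas enter our proofs. Choosing an extremal limit point, and looking back to the last entrance into a neighborhood of it, is the method of \cite{AB,RB,RBM}. Using an optimality gap as a Lyapunov function for monotone dynamics without a potential is familiar from best-response dynamics in games \cite{HS}. The spiral in Theorem \ref{thsym} is a version of the Ville cycles of consumer theory \cite{HR}. The main new step is a normalization of the gap on a limit set of trajectories, which makes the constant independent of the load and of the environment proportions.

\subsection{Results Overview}

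Assume that the service sets are finite and complete, and that $\bB$ is positive definite with nonpositive off-diagonal elements. Take any reference load $\rho$ and environment proportions $\pi$. Let $\Delta(s,t)$ be the largest cumulative deviation of the traces from these rates within $[s,t]$, plus any error in the maximization. Let $\epsilon\ge0$ be the spare capacity. Theorem \ref{thmain} states that
\[
\|X(t)-t\eta\|\le\max\Big\{C\|X(0)\|-\epsilon t,\ \sup_{0\le s\le t}\big[C\Delta(s,t)-\epsilon(t-s)\big]\Big\}.
\]
Here $C$ depends only on $\bB$ and the service sets, and $\eta=0$ exactly when $\rho$ is in the stability region. The theorem of \cite{RBM} follows on taking $\bB$ symmetric, $\eta=0$ and $\Delta(0,t)=o(t)$. Bounded discrepancy now gives a bounded workload even at critical load.

Sections \ref{secmodel} and \ref{secregion} describe the model and its stability region. Section \ref{seccone} introduces cone schedules and the vector $\eta$. The main theorem is proved in Section \ref{secmain}. Section \ref{secperf} draws consequences and determines the role of symmetry for $Q\ge3$, and Section \ref{secconc} concludes.

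\section{The Processing Model}\label{secmodel}

The model is that of \cite{RBM}. Norms are Euclidean, vector inequalities are componentwise, $\one$ is the all-ones vector, and $\mathbf e_q$ is the $q$th unit vector.

Let $A(s,t)\in\mathbb R^Q$ be the work arriving in $(s,t]$. The \emph{traffic trace} $t\mapsto A(0,t)$ is any finite, nondecreasing, right-continuous function with $A(0,0)=0$. In particular it may jump. The \emph{environment trace} is any measurable function $e(t)$ with values in a finite set $\cE$. We write $T_e(s,t)$ for the time spent in state $e$ during $(s,t]$. Neither trace is assumed to have a long-term average.

Each service set $\cS^e\subset\mathbb R^Q$ is finite and nonempty. It is also \emph{complete}: replacing a positive component of a vector in $\cS^e$ by zero gives another vector in $\cS^e$. Fix $L\ge1$ with $\|S\|\le L$ for all service vectors.

A \emph{schedule} is a measurable function $S(t)\in\conv\cS^{e(t)}$ for which the workload
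\begin{equation}\label{dyn}
X(t)=X(0)+A(0,t)-\int_0^tS(u)\,du
\end{equation}
stays nonnegative. Convex combinations represent time sharing. Schedules that use a single service vector at each instant are a special case.

\section{Stability, Slack and Discrepancy}\label{secregion}

A schedule is \emph{rate stable} if $X(t)/t\to0$. A \emph{reference pair} $(\rho,\pi)$ consists of a vector $\rho\ge0$ and a probability vector $\pi=(\pi^e)_{e\in\cE}$, in which zeros are allowed. Put
\[
K_\pi=\sum_{e\in\cE}\pi^e\conv\cS^e,\qquad h_e(y)=\max_{S\in\cS^e}\ip Sy ,
\]
so that $\max_{k\in K_\pi}\ip ky=\sum_e\pi^eh_e(y)$.

\begin{definition}[Stability Region, Slack and Discrepancy]
The \emph{stability region} is
\[
\cR_\pi=\{\rho\ge0:\rho\le k\text{ for some }k\in K_\pi\}.
\]
If $\rho\in\cR_\pi$, the \emph{slack} of $(\rho,\pi)$ is the largest $\epsilon\ge0$ with $\rho+\epsilon\one\in\cR_\pi$. Otherwise the slack is $\epsilon=0$. The \emph{discrepancy} of the traces from $(\rho,\pi)$ on $[s,t]$ is
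\[
D(s,t)=\sup_{s\le a\le b\le t}\Big(\|A(a,b)-(b-a)\rho\|+\sum_{e\in\cE}|T_e(a,b)-(b-a)\pi^e|\Big).
\]
\end{definition}

By completeness, a load that can be dominated can also be matched exactly.

\begin{proposition}\label{propregion}
$\cR_\pi=\{k\in K_\pi:k\ge0\}$.
\end{proposition}

\begin{proof}
Let $0\le\rho\le k\in K_\pi$ and fix $q$. Write $k$ as a mixture of service vectors, and replace each $S_q$ by $\min(S_q,0)$. This gives $k'\in K_\pi$ with $k'_q\le0$ and all other components unchanged. Some point between $k$ and $k'$ has $q$th component $\rho_q$. Repeating this for each $q$ gives $\rho\in K_\pi$. The reverse inclusion is immediate.
\end{proof}

\section{Cone Schedules and their Growth Vectors}\label{seccone}

Call a real $Q\times Q$ matrix $\bB$ \emph{admissible} if $B_{pq}\le0$ for $p\ne q$ and, for some $\alpha>0$,
\begin{equation}\label{pd}
\ip x{\bB x}\ge\alpha\|x\|^2\qquad\text{for all }x\in\mathbb R^Q.
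\end{equation}
Symmetry is not required. The \emph{gap} of $S\in\cS^e$ at $y$ is $\gamma_{e,S}(y)=h_e(y)-\ip Sy\ge0$.

\begin{definition}[Cone Schedules]
Let $\beta(t)\ge0$ be locally bounded. A schedule is a \emph{cone schedule with tolerance $\beta$} if, for almost every $t$,
\[
S(t)\in\conv\{S\in\cS^{e(t)}:\gamma_{e(t),S}(\bB X(t))\le\beta(t)\}.
\]
It is \emph{exact} if $\beta\equiv0$. Given a reference pair, we set
\[
\Delta(s,t)=D(s,t)+\sup_{s\le u\le t}\beta(u).
\]
\end{definition}

The schedules of \cite{RBM} are exact, however ties are broken. A scheduler that maximizes against a delayed or noisy estimate $\tilde X(t)$ has tolerance $2L\|\bB\|\,\|\tilde X(t)-X(t)\|$. Our bounds apply to every cone schedule on the given traces, so uniqueness is not needed. We first check existence.

\begin{proposition}\label{propexist}
Let $\bB$ be admissible. If all components of $\bB x$ are positive, then so are all components of $x$. Moreover, an exact cone schedule exists for all traces and all $X(0)\ge0$.
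\end{proposition}

\begin{proof}
Write $x=x^+-x^-$. The signs of $\bB$ give $\ip{x^-}{\bB x^+}\le0$, so $0\le\ip{x^-}{\bB x}\le-\alpha\|x^-\|^2$ and $x\ge0$. If $x_q=0$, then $(\bB x)_q\le0$, which is excluded.

We use the standard existence theorem for differential inclusions \cite[Section 5]{Deimling}. If $F(t,Y)$ has nonempty, compact, convex, uniformly bounded values, and is measurable in $t$ and upper semicontinuous in $Y$, then $\dot Y\in F(t,Y)$, $Y(0)=0$ has an absolutely continuous solution on $[0,\infty)$. Let $F(t,Y)$ be the convex hull of the maximizers in $\cS^{e(t)}$ at the point $X=X(0)+A(0,t)-Y$. It remains to show that the resulting $X(t)$ is nonnegative.

Let $v=\bB^{-1}\one$, which has positive components. If $X$ leaves the orthant, then for some $c>0$ there is a first time $t>0$ at which $X_q(t)\le-cv_q$ for some $q$. Since jumps are upward, $X(t^-)+cv$ is nonnegative and has $q$th component zero. Hence $(\bB X(t^-))_q\le-c$. By completeness, no maximizer has $S_q>0$ just before $t$. So $X_q$ is nondecreasing there, which contradicts the choice of $t$.
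\end{proof}

The next vector is the velocity of the workload when the system starts empty and sees the reference rates. For diagonal $\bB$ and a fixed environment it appears in \cite{CAB}.

\begin{proposition}[Growth Vector]\label{propeta}
Let $\bB$ be admissible. For each reference pair there is a unique $\eta\in\mathbb R^Q$ with
\begin{equation}\label{eta}
\rho-\eta\in K_\pi,\qquad\ip{\rho-\eta}{\bB\eta}=\sum_e\pi^eh_e(\bB\eta).
\end{equation}
It satisfies $\dist(\rho,K_\pi)\le\|\eta\|\le\alpha^{-1}\|\bB\|\dist(\rho,K_\pi)$. In particular, $\eta=0$ if and only if $\rho\in\cR_\pi$.
\end{proposition}

\begin{proof}
With $k=\rho-\eta$, condition \eqref{eta} says that $k\in K_\pi$ and
\begin{equation}\label{vi}
\ip{k'-k}{\bB(\rho-k)}\le0\qquad\text{for all }k'\in K_\pi .
\end{equation}
Equivalently, $k$ is a fixed point of $k\mapsto P(k+\bB(\rho-k))$, where $P$ is the Euclidean projection onto $K_\pi$. Brouwer's theorem provides one. If $k$ and $k'$ are both solutions, adding their inequalities gives $\ip{k'-k}{\bB(k'-k)}\le0$, so $k=k'$. Finally, \eqref{vi} gives $\alpha\|\eta\|^2\le\ip{\eta}{\bB\eta}\le\ip{\rho-k'}{\bB\eta}$ for every $k'\in K_\pi$. This proves the upper bound, and the lower bound holds because $\rho-\eta\in K_\pi$. The last claim follows from Proposition \ref{propregion}.
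\end{proof}

\begin{proposition}\label{propslack}
Let $\bB$ be admissible and let $\rho\in\cR_\pi$ have slack $\epsilon$. For every $x\ge0$,
\[
\sum_e\pi^eh_e(\bB x)-\ip\rho{\bB x}\ge\alpha\epsilon\|x\|.
\]
\end{proposition}

\begin{proof}
Put $y=\bB x$, and add $\epsilon$ to those components of $\rho$ at which $y$ is positive. The resulting vector lies in $\cR_\pi\subset K_\pi$. So the left side is at least $\epsilon\sum_qy_q^+\ge\epsilon\|y^+\|$. Also $\alpha\|x\|^2\le\ip xy\le\|x\|\,\|y^+\|$.
\end{proof}

\section{A Universal Workload Bound for Cone Schedules}\label{secmain}

\begin{theorem}[Universal Workload Bound]\label{thmain}
Let the service sets $\cS^e$, $e\in\cE$, be finite and complete, and let $\bB$ be admissible, not necessarily symmetric. There is a constant $C$, depending only on $\bB$ and the service sets, with the following property. For all traffic and environment traces, every cone schedule with any tolerance, every reference pair $(\rho,\pi)$ and every $t\ge0$,
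\begin{equation}\label{main}
\|X(t)-t\eta\|\le\max\Big\{C\|X(0)\|-\epsilon t,\ \sup_{0\le s\le t}\big[C\Delta(s,t)-\epsilon(t-s)\big]\Big\},
\end{equation}
where $\eta$ and $\epsilon$ are the growth vector and the slack of $(\rho,\pi)$.
\end{theorem}

\begin{corollary}\label{corrate}
Under the same assumptions, suppose that $A(0,t)/t\to\rho$, that $T_e(0,t)/t\to\pi^e$ for each $e$, and that $\beta(t)=o(t)$. Then $X(t)/t\to\eta$. In particular, the cone schedule is rate stable whenever $\rho\in\cR_\pi$. If $\Delta(0,t)$ is bounded, then so is $X(t)-t\eta$.
\end{corollary}

\begin{proof}
The running supremum of a nonnegative, locally bounded function that is $o(t)$ is also $o(t)$. Hence $\Delta(0,t)=o(t)$. The right side of \eqref{main} is at most $C\max\{\|X(0)\|,\Delta(0,t)\}$.
\end{proof}

The bound has the shape of the exact solution for one queue. For a unit-rate server that starts empty, with $\rho\le1$ and $\epsilon=1-\rho$, Reich's formula \cite{Reich} reads
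\[
X(t)=\sup_{0\le s\le t}\big[\big(A(s,t)-\rho(t-s)\big)-\epsilon(t-s)\big].
\]
No schedule can improve the linear dependence on $\Delta$. Indeed, in a fixed environment, adding one job of size $b$ to traffic of constant rate gives discrepancy $b$, and a workload of at least $b$ when the job arrives.

The need for the two remaining conditions on $\bB$ is discussed in \cite{RB,RBM}. In the present model every matrix that violates one of them fails. Suppose first that $B_{pq}>0$ with $p\ne q$. Take the single service set $\{0,\mathbf e_p\}$, no arrivals, and $X(0)=\mathbf e_q$. For a short time the only maximizer serves the empty queue $p$, so no exact cone schedule exists.

Suppose next that the off-diagonal elements are nonpositive, but $\ip x{\bB x}\le0$ for some $x\ne0$. Then $v=(|x_q|)_q$ also satisfies $\ip v{\bB v}\le0$. Take the complete service set $\{0,-v\}$ and no arrivals. Using $-v$ at all times, with $X(t)=tv$, is an exact cone schedule. It is unstable, although the load $0$ is in the stability region.

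\subsection{Proof of Theorem \ref{thmain}}

The quadratic form used in \cite{RBM} sees only the symmetric part of $\bB$. We replace it by a weighted sum of gaps. The weights depend on $(\rho,\pi)$, and they can have very different orders of magnitude when the load approaches a face of the stability region or an environment state is rare. We therefore pass first to a limit set of trajectories, and normalize using only those gaps that do not vanish on it.

Suppose the theorem is false. For each positive integer $n$, choose traces, a cone schedule, a reference pair and a time $\bar t_n$ at which \eqref{main} fails with $C=n^2$. The objects of this example carry the index $n$. We pass to subsequences several times, keeping the original indices.

\subsubsection{Rescaling the Trajectories}

Let $Z_n(s)=X_n(s)-s\eta_n$. For $0\le s\le\bar t_n$ define
\[
m_n=\sup_{0\le u\le\bar t_n}\Big[\|Z_n(u)\|-\frac{\epsilon_n(\bar t_n-u)}n\Big],\qquad
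M_n(s)=m_n+\frac{\epsilon_n(\bar t_n-s)}n,\qquad z_n(s)=\frac{Z_n(s)}{M_n(s)}.
\]

\begin{lemma}\label{lemscale}
We have $0<m_n<\infty$, and
\begin{equation}\label{scale}
\sup_s\|z_n(s)\|=1,\qquad\|z_n(0)\|\le\frac1n,\qquad\Delta_n(s,\bar t_n)\le\frac{M_n(s)}n .
\end{equation}
The path $z_n$ is right-continuous with left limits, and its jumps have size at most $1/n$.
\end{lemma}

\begin{proof}
The path $Z_n$ is bounded on $[0,\bar t_n]$, so $m_n$ is finite. Let $F_n$ be the right side of \eqref{main} with $C=n^2$ and $t=\bar t_n$. The term $s=\bar t_n$ shows that $F_n\ge0$. Hence $m_n\ge\|Z_n(\bar t_n)\|>F_n\ge F_n/n\ge0$, and
\[
\frac{F_n}n=\max\Big\{n\|X_n(0)\|-\frac{\epsilon_n\bar t_n}n,\ \sup_s\Big[n\Delta_n(s,\bar t_n)-\frac{\epsilon_n(\bar t_n-s)}n\Big]\Big\}.
\]
This gives the two inequalities in \eqref{scale}. The equality holds because $M_n-\|Z_n\|$ has infimum zero and $M_n\ge m_n>0$. Finally, $M_n$ is continuous, and the jump of $Z_n$ at $u>0$ has size
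\[
\lim_{a\uparrow u}\|A_n(a,u)-(u-a)\rho_n\|\le\lim_{a\uparrow u}M_n(a)/n=M_n(u)/n.\qedhere
\]
\end{proof}

In overload, the cone boundaries move relative to the point $s\eta_n$, so we record their positions as well. Let $\cJ=\{(e,S):e\in\cE,\ S\in\cS^e\}$, and for $j\in\cJ$ put
\[
\theta_{n,j}(s)=\frac{s\,\gamma_j(\bB\eta_n)}{M_n(s)}.
\]
Each $\theta_{n,j}$ is continuous and nondecreasing in $s$. Pass to a subsequence on which the set
\[
\cJ_0=\{j\in\cJ:\gamma_j(\bB\eta_n)=0\}
\]
does not depend on $n$, and on which $\epsilon_n$ is either always zero or always positive. For each $e$, the set $\cJ_0$ contains at least one pair $(e,S)$.

The path $\omega_n(s)=(z_n(s),\theta_n(s))$ lies in
\[
\Omega=\{(z,\theta):\|z\|\le1,\ \theta\in[0,\infty]^{\cJ},\ \theta_j=0\text{ for }j\in\cJ_0\}.
\]
Let $\psi(u)=u/(1+u)$, with $\psi(\infty)=1$. The space $\Omega$ is compact in the metric
\[
d\big((z,\theta),(z',\theta')\big)=\|z-z'\|+\sum_j|\psi(\theta_j)-\psi(\theta'_j)|.
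\]
On $\Omega$ define
\[
H_e(z,\theta)=\max_{S\in\cS^e}\big(\ip S{\bB z}-\theta_{e,S}\big),\qquad
G_{e,S}(z,\theta)=H_e(z,\theta)-\ip S{\bB z}+\theta_{e,S}.
\]
Since some $\theta_{e,S}$ is identically zero, $H_e$ is finite and continuous. Each $G_j$ is therefore continuous with values in $[0,\infty]$. For $j\in\cJ_0$, the function $G_j$ is finite, is nonincreasing in $\theta$, and vanishes when $z=0$. Along the $n$th path,
\[
\ip S{\bB z_n(s)}-\theta_{n,(e,S)}(s)=\frac{\ip S{\bB X_n(s)}-s\,h_e(\bB\eta_n)}{M_n(s)},
\]
and hence
\begin{equation}\label{gap}
G_j(\omega_n(s))=\frac{\gamma_j(\bB X_n(s))}{M_n(s)}\qquad\text{for all }j\in\cJ.
\end{equation}

\subsubsection{Choosing an Extremal Limit Point}

Since $\rho_n-\eta_n\in K_{\pi_n}$, there are weights $w^n_{e,S}\ge0$ with
\[
\sum_{S\in\cS^e}w^n_{e,S}=\pi_n^e,\qquad\sum_{(e,S)\in\cJ}w^n_{e,S}\,S=\rho_n-\eta_n.
\]
By \eqref{eta}, $\sum_jw^n_j\gamma_j(\bB\eta_n)=0$. So the weights vanish outside $\cJ_0$. Define
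\begin{equation}\label{Vn}
V_n(z,\theta)=\sum_{j\in\cJ_0}w^n_jG_j(z,\theta)=\sum_e\pi^e_nH_e(z,\theta)-\ip{\rho_n-\eta_n}{\bB z}.
\end{equation}

The nonempty compact subsets of a compact metric space form a compact space in the Hausdorff metric. So along a subsequence the closures of the sets $\omega_n([0,\bar t_n])$ converge to a compact set $\Gamma\subset\Omega$. Every point of $\Gamma$ is a limit of points $\omega_n(t_n)$, and every subsequential limit of such points lies in $\Gamma$. By \eqref{scale}, $\Gamma$ contains a point with $\|z\|=1$.

Let $\cJ_1$ be the set of $j\in\cJ_0$ for which $G_j$ is not identically zero on $\Gamma$, and put $\lambda_n=\sum_{j\in\cJ_1}w^n_j$. Along a further subsequence, one of two cases holds.

\begin{itemize}
\item \emph{Regular case.} All $\lambda_n$ are positive, and $w^n_j/\lambda_n\to c_j$ for each $j\in\cJ_1$. Set $V=\sum_{j\in\cJ_1}c_jG_j$. The other terms of \eqref{Vn} vanish on $\Gamma$, however large their weights are. Thus $V_n/\lambda_n\to V$ at every point of $\Gamma$. Note that $\sum_{j\in\cJ_1}c_j=1$.
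\item \emph{Degenerate case.} All $\lambda_n$ are zero, so every $V_n$ vanishes on $\Gamma$. Set $V(z,\theta)=\|z\|$.
\end{itemize}

In both cases $V$ is continuous, is nonincreasing in $\theta$, vanishes when $z=0$, and has a positive maximum on $\Gamma$. Among its maximizers on $\Gamma$, choose
\[
\omega^*=(p,\theta^*)
\]
with the least value of $\sum_j\psi(\theta_j)$. Then $p\ne0$. Let $\cS^e_*=\{S\in\cS^e:G_{e,S}(\omega^*)=0\}$, which is nonempty, and put
\[
\mathcal G_n=\sum_e\pi^e_n\conv\cS^e_*-(\rho_n-\eta_n).
\]

\begin{lemma}\label{lemsub}
Let $g\in\mathcal G_n$. For every $(z,\theta)\in\Omega$ with $\theta\le\theta^*$,
\begin{equation}\label{sub}
V_n(z,\theta)\ge V_n(\omega^*)+\ip g{\bB(z-p)}.
\end{equation}
Moreover,
\begin{equation}\label{size}
V_n(\omega^*)\le\|\bB\|\,\|g\|.
\end{equation}
\end{lemma}

\begin{proof}
If $S\in\cS^e_*$, then $\theta^*_{e,S}$ is finite and $H_e(\omega^*)=\ip S{\bB p}-\theta^*_{e,S}$. Hence
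\[
H_e(z,\theta)\ge\ip S{\bB z}-\theta^*_{e,S}=H_e(\omega^*)+\ip S{\bB(z-p)}.
\]
Averaging over $S$ and $e$ and using \eqref{Vn} gives \eqref{sub}. At $(z,\theta)=(0,\theta^*)$ its left side is zero. This gives \eqref{size}, since $\|p\|\le1$.
\end{proof}

\subsubsection{Reaching a Contradiction}

We will construct, along a subsequence, a point $\omega'=(p',\theta')\in\Gamma$, vectors $g_n\in\mathcal G_n$ and numbers $\tau_n\ge0$ with two properties:
\begin{enumerate}
\item[\bf I.] $\omega'\ne\omega^*$ and $\theta'\le\theta^*$.
\item[\bf II.] $\tau_ng_n\to p'-p$.
\end{enumerate}
The point $\omega'$ will be a limit of positions visited shortly before the paths come close to $\omega^*$.

\begin{lemma}\label{lemcontra}
Properties I and II cannot both hold.
\end{lemma}

\begin{proof}
Suppose first that $p'=p$. By Property I, $V(\omega')\ge V(\omega^*)$ and $\sum_j\psi(\theta'_j)<\sum_j\psi(\theta^*_j)$. This contradicts the choice of $\omega^*$.

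Now suppose that $p'\ne p$. By Property II, $g_n\ne0$ for large $n$, and $g_n/\|g_n\|\to(p'-p)/\|p'-p\|$. Put $c=\alpha\|p'-p\|/2$. By \eqref{pd}, $\ip{g_n}{\bB(p'-p)}\ge c\|g_n\|$ for large $n$. Then \eqref{sub} gives
\[
V_n(\omega')\ge V_n(\omega^*)+c\|g_n\|>V_n(\omega^*).
\]
This is impossible in the degenerate case, where $V_n$ vanishes on $\Gamma$. In the regular case, \eqref{size} gives
\[
V_n(\omega')\ge\big(1+c/\|\bB\|\big)V_n(\omega^*).
\]
Divide by $\lambda_n$ and let $n\to\infty$. Since $V(\omega^*)>0$, we obtain $V(\omega')>V(\omega^*)$, contrary to maximality.
\end{proof}

\subsubsection{Establishing Properties I and II}

By continuity, there are $\delta\in(0,\|p\|/2)$ and $\kappa>0$ such that
\begin{equation}\label{sep}
G_{e,S}(\omega)\ge\kappa\qquad\text{whenever }d(\omega,\omega^*)\le\delta\text{ and }S\in\cS^e\setminus\cS^e_*.
\end{equation}
Choose $t_n\in[0,\bar t_n]$ with $\omega_n(t_n)\to\omega^*$. For large $n$, \eqref{scale} gives $d(\omega_n(0),\omega^*)>\delta$, so we may define
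\[
s_n=\sup\{s\in[0,t_n]:d(\omega_n(s),\omega^*)\ge\delta\}.
\]
The path $\omega_n$ is right-continuous and has jumps of size at most $1/n$. Hence, for large $n$,
\[
\delta-1/n\le d(\omega_n(s_n),\omega^*)\le\delta.
\]
Along a subsequence, $\omega_n(s_n)$ converges to a point $\omega'=(p',\theta')\in\Gamma$ at distance $\delta$ from $\omega^*$. Since $\theta_n(s_n)\le\theta_n(t_n)$, Property I holds.

On $(s_n,t_n]$ the path stays within $\delta$ of $\omega^*$. By \eqref{gap} and \eqref{scale}, a service vector $S$ that the schedule may use at such a time $s$ satisfies
\[
G_{e_n(s),S}(\omega_n(s))\le\beta_n(s)/M_n(s)\le1/n.
\]
For $1/n<\kappa$, it belongs to $\cS_*^{e_n(s)}$ by \eqref{sep}. Therefore
\[
\int_{s_n}^{t_n}S_n(u)\,du=\sum_eT_{n,e}(s_n,t_n)\,\bar S^e_n\qquad\text{for some }\bar S^e_n\in\conv\cS^e_*,
\]
where $\bar S^e_n$ is arbitrary if state $e$ occupies no time in the interval. Put
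\[
g_n=\sum_e\pi^e_n\bar S^e_n-(\rho_n-\eta_n)\in\mathcal G_n,\qquad\tau_n=\frac{t_n-s_n}{M_n(s_n)}.
\]
By \eqref{dyn}, the definition of the discrepancy, and \eqref{scale},
\[
\|Z_n(s_n)-Z_n(t_n)-(t_n-s_n)g_n\|\le L\,\Delta_n(s_n,\bar t_n)\le LM_n(s_n)/n.
\]
Dividing by $M_n(s_n)$ gives
\begin{equation}\label{step}
\Big\|z_n(s_n)-\frac{M_n(t_n)}{M_n(s_n)}z_n(t_n)-\tau_ng_n\Big\|\le\frac Ln,
\qquad\text{where}\quad\frac{M_n(t_n)}{M_n(s_n)}=1-\frac{\epsilon_n\tau_n}n\in(0,1].
\end{equation}
In particular $\tau_n\|g_n\|\le2+L$. Property II follows from \eqref{step} once we know that $\epsilon_n\tau_n$ is bounded.

This is clear if all $\epsilon_n$ are zero. Otherwise all are positive, so $\eta_n=0$, $\theta_n\equiv0$ and $z_n\ge0$. Then $\theta^*=0$ and $p\ge0$. Proposition \ref{propslack}, together with \eqref{Vn} and \eqref{size}, gives
\[
\alpha\epsilon_n\|p\|\le V_n(\omega^*)\le\|\bB\|\,\|g_n\|.
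\]
Hence $\epsilon_n\tau_n\le(2+L)\|\bB\|/(\alpha\|p\|)$. Both properties now hold, which contradicts Lemma \ref{lemcontra} and proves Theorem \ref{thmain}. \qed

\section{Performance Implications}\label{secperf}

Throughout this section $\bB$ is admissible and the service sets are finite and complete. Since $C$ does not depend on the load, moment bounds on the input turn directly into heavy-traffic estimates. No Markov property or stationarity is needed.

\begin{corollary}[Mean Workload]
Let the traces be random, let $X(0)=0$, and let $(\rho,\pi)$ have slack $\epsilon\in(0,1]$. Suppose that a cone schedule is used, and that
\[
\mathbb E\,\Delta(s,t)^r\le c^r(1+t-s)^{r\chi}\qquad\text{for all }0\le s\le t,
\]
where $0<\chi<1$ and $r(1-\chi)>1$. Then
\[
\sup_{t\ge0}\mathbb E\|X(t)\|\le C'\epsilon^{-\chi/(1-\chi)},
\]
where $C'$ depends only on $C,c,r,\chi$. For $\chi=1/2$ and $r>2$, the bound is $C'/\epsilon$.
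\end{corollary}

\begin{proof}
Let $\ell=\epsilon^{-1/(1-\chi)}\ge1$, so that $\epsilon\ell=\ell^\chi$. Put $Y_k=C\Delta((t-2^k\ell)^+,t)$. Splitting the supremum in \eqref{main} into dyadic ranges of $t-s$ gives
\[
\|X(t)\|\le Y_0+\sum_{k\ge1}\big(Y_k-2^{k-1}\ell^\chi\big)^+.
\]
We have $\mathbb EY_k^r\le(Cc)^r(2^{k+1}\ell)^{r\chi}$, so $\mathbb EY_0\le2Cc\,\ell^\chi$. Since $(y-a)^+\le a^{1-r}y^r$ for $y\ge0$ and $a>0$, the mean of the $k$th summand is at most a constant times $\ell^\chi2^{k(1-r(1-\chi))}$. These bounds are summable.
\end{proof}

Uniformity also lets us choose a new reference pair for each horizon. Let $\rho_t=A(0,t)/t$ and $\pi^e_t=T_e(0,t)/t$. Call the traces \emph{slowly drifting} if their discrepancy from $(\rho_t,\pi_t)$ on $[0,t]$ is $o(t)$. Such traces need not have long-term rates. For example, in a fixed environment one may take any bounded, continuously differentiable arrival rate $a(t)$ with $t\dot a(t)\to0$. Such a rate is asymptotically constant on $[\delta t,t]$ for each $\delta\in(0,1)$.

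\begin{corollary}[Drifting Loads]\label{cordrift}
On slowly drifting traces, let $X$ be the workload of a cone schedule with tolerance $o(t)$, and let $X^*$ be the workload of any schedule. Then
\[
\|X(t)\|\le\alpha^{-1}\|\bB\|\,\|X^*(t)\|+o(t).
\]
In particular, the cone schedule is rate stable if any schedule is.
\end{corollary}

\begin{proof}
By \eqref{dyn}, $X^*(t)-X^*(0)=t(\rho_t-k)$ for some $k\in K_{\pi_t}$. By Proposition \ref{propeta}, the growth vector $\eta_t$ of $(\rho_t,\pi_t)$ satisfies $t\|\eta_t\|\le\alpha^{-1}\|\bB\|\,\|X^*(t)-X^*(0)\|$. Theorem \ref{thmain}, applied at time $t$ to this pair, gives $\|X(t)-t\eta_t\|=o(t)$.
\end{proof}

With three or more queues, the restriction on the drift can be dropped from the last assertion precisely when $\bB$ is symmetric.

\begin{theorem}[The Role of Symmetry]\label{thsym}
Let $Q\ge3$ and let $\bB$ be admissible. The following are equivalent.
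\begin{enumerate}
\item[(i)] $\bB$ is symmetric.
\item[(ii)] For all finite complete service sets, and all traces on which some schedule is rate stable, every exact cone schedule is rate stable.
\end{enumerate}
If $\bB$ is not symmetric, then (ii) already fails with one environment state, nonnegative service vectors, and an instantaneous arrival rate whose slack is bounded away from zero.
\end{theorem}

\begin{proof}
The implication from (i) to (ii) is the usual quadratic estimate. Let $S^*$ be a rate stable schedule with workload $X^*$, and let $Z=X-X^*$. Then $Z$ is Lipschitz, and almost everywhere $\dot Z=S^*-S$ and $\ip{S^*-S}{\bB X}\le0$. By symmetry,
\[
\frac d{dt}\ip Z{\bB Z}=2\ip{S^*-S}{\bB Z}\le4L\|\bB\|\,\|X^*(t)\|.
\]
Integration gives $\alpha\|Z(t)\|^2=o(t^2)$, so $X(t)=o(t)$.

Now suppose that $\bB$ is not symmetric, say $B_{12}\ne B_{21}$. We first construct a spiral, and then a system whose workload follows it.

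\emph{The spiral.} Let $y=(b,b,1,\dots,1)$ with $b>0$. The vectors $u_1=\mathbf e_1-b\,\mathbf e_3$ and $u_2=\mathbf e_2-b\,\mathbf e_3$ are orthogonal to $y$. Fix $b$ so small that $\ip{u_1}{\bB u_2}\ne\ip{u_2}{\bB u_1}$. In their span choose a basis $u,w$ that is orthonormal for the form $(\bB+\bB^{\mathsf T})/2$. After interchanging $u$ and $w$ if necessary,
\[
\ip u{\bB u}=\ip w{\bB w}=1,\qquad\ip u{\bB w}=-\ip w{\bB u}=\sigma>0.
\]
Put $\xi(\phi)=\bB^{-1}y+r(u\cos\phi+w\sin\phi)$. Take $r>0$ so small that $\bB\xi(\phi)$ has positive components for every $\phi$. By Proposition \ref{propexist}, so does $\xi(\phi)$. Expanding, and using $u,w\perp y$, gives $\ip{\xi'}{\bB\xi}=-\sigma r^2$. So for a large constant $\nu$, the vector $v=\xi+\nu\xi'$ satisfies $\ip v{\bB\xi}<0$ for every $\phi$.

Let $\hat y=\bB\xi/\|\bB\xi\|$. All these functions are continuous and periodic, and $\|\hat y+\kappa v\|^2=1+2\kappa\ip{\hat y}v+\kappa^2\|v\|^2$. Hence there are $\kappa>0$ and $\delta\in(0,1)$ with
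\begin{equation}\label{inside}
\hat y+\kappa v\ge\delta\one,\qquad\|\hat y+\kappa v\|\le1-2\delta\qquad\text{for every }\phi.
\end{equation}

\emph{The system.} Choose an integer $N$ with $2\sqrt Q/N\le\delta^2$. Let $\cS$ consist of the nonnegative points of the grid $N^{-1}\mathbb Z^Q$ in the closed unit ball. This set is finite and complete. Rounding $\hat y$ down to the grid shows that every maximizer $S\in\cS$ of $\ip S{\hat y}$ has $\ip S{\hat y}\ge1-\sqrt Q/N$. Consequently
\begin{equation}\label{close}
\|S-\hat y\|^2\le2-2\ip S{\hat y}\le\delta^2.
\end{equation}
Let $\phi(t)=\nu\log(1+t)$, and let $S(t)$ be any measurable choice of maximizer for $\hat y(\phi(t))$. Define the arrival rate and the workload by
\[
a(t)=S(t)+\kappa v(\phi(t)),\qquad X(t)=\kappa(1+t)\,\xi(\phi(t)).
\]
By \eqref{inside} and \eqref{close}, $a(t)\ge0$ and $\|a(t)\|\le1-\delta$. Also $\dot X=\kappa v=a-S$, and $\bB X(t)$ is a positive multiple of $\hat y(\phi(t))$. Thus $S(t)$ is an exact cone schedule, and its workload grows linearly.

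Rounding $a(t)+N^{-1}\one$ up to the grid gives a vector of norm at most $1-\delta+2\sqrt Q/N\le1$, which lies in $\cS$. So $a(t)$ has slack at least $1/N$ at all times. By Proposition \ref{propregion}, $S^*(t)=a(t)$ is a schedule, and it keeps the workload constant. Hence (ii) fails.
\end{proof}

In this example the arrivals never exceed capacity on any interval. So the discrepancy in Theorem \ref{thmain} cannot be replaced by the excess of arrivals over capacity.

\section{Conclusions and Open Questions}\label{secconc}

For finite complete service sets, cone schedules obey a pathwise bound of the same form as the single-queue formula. It requires only that $\bB$ be positive definite with nonpositive off-diagonal elements, and one constant serves for all loads and environment proportions. Symmetry is unnecessary for stability when the rates converge or drift slowly. With three or more queues, it is exactly what is needed for stability on arbitrary stabilizable traces.

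Two questions are left open here. The constant $C$ comes from a compactness argument, and explicit values for structured service sets, such as crossbar switches, would be useful. In addition, our example showing that positive definiteness is necessary uses cross-traffic. We have not determined the exact class of matrices for systems whose service rates are all nonnegative.

\end{document}
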